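\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbf{R}}

\title{Hoeffding's inequality for almost every dependency graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attach to each vertex of an $n$-vertex graph $G$ a $[0,1]$-valued random variable of mean $p$ that is
independent of the family of its non-neighbours. How likely can it be that the sum reaches $(p+t)n$?
Upper bounds are known in terms of the independence number (Pelekis and Ramon) and the fractional
chromatic number (Janson). We find the exact exponent when $G$ is an Erd\H{o}s--R\'enyi graph whose
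expected degree $d$ tends to infinity and whose edge probability is bounded away from $1$.
For fixed $p\in(0,1)$ and $t\in(0,1-p]$, the worst-case tail is, with high probability,
$i(G)^{-1+o(1)}$, where $i(G)$ is the number of independent sets of $G$. To first order the exponent
therefore depends on neither $p$ nor $t$, and it exceeds the earlier exponents by a factor of order at
least $\ln d$. The formula remains true for $t=d^{-o(1)}$ and fails when $t$ is a fixed negative power of $d$.
As an application we obtain a sharp threshold for the uniform law of large numbers on these graphs.
\end{abstract}

\section{Prologue, earlier work and main results}

\subsection{Dependency graphs}

This paper is about the best possible form of Hoeffding's inequality when independence is weakened to a
dependency graph. The independent case \cite{Hoeffding} is our point of comparison, so we record it first.
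We write $D(a||p)=a\ln\frac ap+(1-a)\ln\frac{1-a}{1-p}$.

\begin{thm}[Hoeffding, $1963$]\label{hoeffding}
If $X_1,\ldots,X_n$ are independent $[0,1]$-valued random variables of mean $p$, and $0<t<1-p$, then
\[ \Prob\left[\sum_{i=1}^n X_i\ge (p+t)n\right]\le e^{-nD(p+t||p)} . \]
\end{thm}

Bernoulli variables show that this exponent is exact. Now let $G$ be a graph on a set $V$ of $n$ vertices,
and let $N[v]$ consist of $v$ and its neighbours. A family $(X_v)_{v\in V}$ is \emph{$G$-dependent} if
every $X_v$ is independent of the vector $(X_u)_{u\notin N[v]}$. This is the notion used in the Lov\'asz
Local Lemma and in the next two results, which come from \cite[Section 1.4]{PR} and
\cite[Theorem 2.1]{Janson}.

\begin{thm}[Pelekis \& Ramon, $2015$]\label{pr}
If $(X_v)$ are $G$-dependent Bernoulli variables of mean $\frac12$, and $0<t<\frac12$, then
\[ \Prob\left[\sum_{v} X_v\ge \left(\tfrac12+t\right)n\right]\le 2^{n-\alpha(G)}e^{-nD(\frac12+t||\frac12)}, \]
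where $\alpha(G)$ is the independence number of $G$.
\end{thm}

\begin{thm}[Janson, $2004$]\label{janson}
If $(X_v)$ are $G$-dependent and $[0,1]$-valued, and $t>0$, then
\[ \Prob\left[\sum_{v} (X_v-\E[X_v])\ge tn\right]\le e^{-2t^2n/\chi^*(G)}, \]
where $\chi^*(G)$ is the fractional chromatic number of $G$.
\end{thm}

Theorem \ref{pr} is derived from the estimate
\begin{equation}\label{ZA}
\E[Z_A]\le 2^{-\alpha(G)},\quad\text{where}\quad Z_A=\prod_{v\in A}X_v\prod_{v\notin A}(1-X_v),\quad A\subseteq V,
\end{equation}
which uses one largest independent set. Theorem \ref{janson} averages over a fractional cover of $V$ by
independent sets. Pelekis, Ramon and Wang \cite{PRW} reprove it through a H\"older-type inequality, and
Zhang \cite{Zhang} refines it using covers by forests; see \cite{ZA} for a survey.

Theorem \ref{pr} is informative only when $\alpha(G)$ is large or $t$ is close to $\frac12$, and almost all
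graphs have a small independence number. We ask what takes the place of Theorem \ref{pr}, and of
\eqref{ZA}, for those graphs. Define the \emph{Hoeffding function of $G$} by
\[ H(G,p,t)=\sup\ \Prob\left[\sum_v X_v\ge (p+t)n\right], \]
where the supremum is over all $G$-dependent families of $[0,1]$-valued variables of mean $p$.
The question is then: \emph{what is the Hoeffding function of a random graph?}

\subsection{Random graphs}

Let $\mathcal G(n,\rho)$ be the Erd\H{o}s--R\'enyi model with edge probability $\rho$. We always write
\[ q=1-\rho,\qquad \lambda=\ln\frac1q,\qquad d=n\rho, \]
so that $\rho\le\lambda\le\rho/q$. The abbreviation \emph{whp} means ``with probability tending to $1$ as
$n\to\infty$'' and refers to the choice of $G$. The random variables are chosen afterwards, with full
knowledge of $G$. Let $i(G)$ be the number of independent sets of $G$, the empty set included.
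Our answer is the following.

\begin{thm}\label{main}
Fix $p,\rho_0\in(0,1)$. Let $G\in\mathcal G(n,\rho)$, where $\rho=\rho(n)\le\rho_0$ and $d\to\infty$.
If $t\in(0,1-p]$ is fixed, or more generally satisfies $t=d^{-o(1)}$, then whp
\[ H(G,p,t)=i(G)^{-1+o(1)}=\exp\left(-(1+o(1))\frac{\ln^2 d}{2\lambda}\right). \]
If instead $0<t\le d^{-a}$ for a fixed $a\in(0,\frac1{200}]$, then whp
$H(G,p,t)\ge i(G)^{-(1-a)^2-o(1)}$.
\end{thm}

Notice that the Kullback--Leibler distance has disappeared. For fair coins, the worst-case probability of
seeing $51\%$ heads has the same exponent as the worst-case probability of seeing only heads. Theorem
\ref{main} follows from a more precise estimate, which also gives the order of the second term.

\begin{thm}\label{precise}
Let $p,\rho_0$ and $G$ be as in Theorem \ref{main}. Let $t=t(n)$ satisfy $d^{-1/200}\le t\le 1-p$, and
set $\ell=\ln\ln d+\ln(1/t)$. There is a constant $C=C(p,\rho_0)$ such that whp
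\[ \exp\left(-\frac{(\ln d-\ell+C)^2}{2\lambda}\right)\le H(G,p,t)\le
\exp\left(-\frac{(\ln d-100\ell)^2}{2\lambda}\right). \]
Moreover, whp the right-hand side bounds $\Prob\left[\sum_v(X_v-\E[X_v])\ge tn\right]$ for every
$G$-dependent $[0,1]$-valued family, whatever its means.
\end{thm}

To compare with the earlier bounds, recall that $n/\chi^*(G)\le\alpha(G)$ and that
$\alpha(G)=O(\lambda^{-1}\ln d)$ whp, by the first moment method. Hence the true exponent exceeds that of
Theorem \ref{janson} by a factor of order at least $t^{-2}\ln d$, and that of \eqref{ZA} by a factor of
order at least $\ln d$. For $\rho=\frac12$ and fixed $t$, the earlier bounds are at best polynomially small,
while the truth is $n^{-(1/2+o(1))\log_2n}$. For $\rho=\frac12$ and $t=n^{-1/1000}$, Janson's bound tends
to $1$, while Theorem \ref{precise} gives $n^{-0.4\log_2 n}$ for large $n$.

The numbers $100$ and $200$ have not been optimised, and we do not determine the leading constant of the
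exponent when $t$ is a fixed negative power of $d$.

\subsection{Bounds for a fixed graph}

Each half of Theorem \ref{precise} comes from a statement about a single graph. The lower bound involves
the independence polynomial $\mathcal I_G(x)=\sum_I x^{|I|}$, where $I$ runs over the independent sets.
Thus $\mathcal I_G(1)=i(G)$.

\begin{prop}\label{lower}
Let $G$ be any graph, $p\in(0,1)$ and $0<t\le 1-p$. There are $G$-dependent variables $X_v$ with values in
$\{0,p+t\}$ and mean $p$ such that
\[ \Prob[X_v=p+t\ \text{for all}\ v]\ge \frac1{\mathcal I_G(t/p)} . \]
\end{prop}

This is a counterpart, at a positive argument, of Shearer's extremal example for the Local Lemma
\cite{Shearer}, which involves the same polynomial at a negative argument (see Scott and Sokal \cite{SS}).

Most of our work goes into the matching upper bound. It requires that the neighbourhoods of $G$ resemble
random sets. Let $\R\subseteq V$ contain each vertex independently with probability $\rho$. For
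$B,R\subseteq V$ put
\[ g_B(R)=q^{-|B|}\,\one[R\cap B=\emptyset], \]
so that $\E[g_B(\R)]=1$. We call $G$ \emph{$(\rho,k,\varepsilon)$-typical} if every real linear combination
$f=\sum_{|B|\le k}\beta_Bg_B$ satisfies
\[ \left|\frac1n\sum_{u\in V}|f(N[u])|-\E|f(\R)|\right|\le\varepsilon\sum_B|\beta_B| . \]

\begin{thm}\label{upper}
Let $\rho\in(0,1)$, $0<\sigma\le10^{-3}$ and the integer $k$ satisfy
\begin{equation}\label{hyp}
\rho k\ge1,\qquad nq^k\ge\sigma^{-52}k,\qquad \sigma\ln(n\rho)\le q/2 .
\end{equation}
If $G$ is $(\rho,k,\sigma^{22})$-typical, then every $G$-dependent $[0,1]$-valued family satisfies
\[ \Prob\left[\sum_v(X_v-\E[X_v])\ge\sigma n\right]\le q^{k^2/2}. \]
\end{thm}

The proof is a double count. Roughly, an independent set $K$ is a \emph{core} of an outcome if the variables
are large on average over the vertices that $K$ does not dominate, and no part of $K$ can be dropped without
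lowering this average. Typicality implies that a single outcome has few cores. On the other hand,
$G$-dependence forces outcomes with small cores to be balanced by outcomes with larger ones. Starting from
the empty core, which is the tail event, we reach a size at which independent sets vastly outnumber the
cores of any one outcome.

Several ingredients are borrowed. Testing a sum against a product over a random set of indices is the
device of Impagliazzo and Kabanets \cite{IK}; see also Saks, Srinivasan and Valieva \cite{SSV}. Passing to
a core by greedy deletion, and then counting cores, follows Harel, Mousset and Samotij \cite{HMS}. Spread
sets, and their extraction from a large family, are taken from \cite{ALWZ,FKNP}.

\begin{remark}\rm
Ordinary quasirandomness cannot replace typicality. For even $r$, let $V$ be the set of vectors of odd
weight in $\mathbb F_2^r$, and join distinct $u,v$ if $u\cdot v=1$. In this standard example all degrees are
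$n/2-1$, and almost all pairs have $n/4+O(1)$ common neighbours. Let $x\in\mathbb F_2^r$ be uniform and
$X_v=\one[v\cdot x=0]$. The map $x\mapsto x+v$ flips $X_v$ and fixes its non-neighbours, so these are
$G$-dependent fair coins. Yet they all equal $1$ with probability at least $1/(2n)$.
\end{remark}

\begin{remark}\rm
Some authors require of a dependency graph that any two disjoint vertex sets with no edge between them carry
independent families. Our upper bounds hold under this stronger assumption as well. The lower bounds are
claimed only for the definition given above.
\end{remark}

Sections \ref{seclower}, \ref{secupper} and \ref{secrandom} contain the proofs, and Section \ref{secapp}
gives two applications.

\section{The hard-core model - Proof of Proposition \ref{lower}}\label{seclower}

\begin{proof}[Proof of Proposition \ref{lower}]
Choose an independent set $I$ with probability $(t/p)^{|I|}/\mathcal I_G(t/p)$. Independently of $I$, take
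independent variables $\xi_v$ equal to $0$ with probability $t/(p+t)$ and to $p+t$ otherwise. Set
\[ X_v=\begin{cases}0&\text{if }v\in I,\\ \xi_v&\text{if $v$ has a neighbour in }I,\\ p+t&\text{otherwise.}\end{cases} \]
Fix $v$, and condition on $I\setminus\{v\}$ and on $(\xi_u)_{u\ne v}$. This determines $X_u$ for all
$u\notin N[v]$. If $v$ has a neighbour in $I\setminus\{v\}$, then $X_v=\xi_v$. If it has none, then $v\in I$
with conditional probability $\frac{t/p}{1+t/p}=\frac t{p+t}$. In both cases the conditional law of $X_v$ is
the law of $\xi_v$, whose mean is $p$. So the family is $G$-dependent, and all its members equal $p+t$ when
$I=\emptyset$.
\end{proof}

\section{Cores - Proof of Theorem \ref{upper}}\label{secupper}

The hypotheses of Theorem \ref{upper} are in force throughout this section. Set
\[ \varepsilon=\sigma^{22},\quad m=\left\lceil\frac{\sigma^2}\rho\right\rceil,\quad
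b=\left\lceil\frac{\sigma^{11}}\rho\right\rceil,\quad \delta=\sigma^8\rho b,\quad
\Gamma=\sum_{i=0}^{b-1}\binom ni . \]
We shall add vertices $m$ at a time and delete them $b$ at a time. On a first reading one may take
$\rho=\frac12$, in which case $m=b=\Gamma=1$. From \eqref{hyp} we get
\begin{equation}\label{par1}
1\le\rho k\le\lambda k\le\ln(n/k)\le\ln(n\rho)\le\frac q{2\sigma},
\end{equation}
and hence $b\le m\le k$ and
\begin{equation}\label{par2}
(m-1)\rho\le\sigma^2,\quad (b-1)\rho\le\sigma^{11},\quad
\sigma^{19}\le\delta\le\frac{\delta k}b\le\frac{\sigma^7}2,\quad \Gamma\le e^{\sigma^8m}.
\end{equation}
For the last inequality we may assume $b\ge2$. Then $\sigma^{11}/(2\rho)\le b-1\le\sigma^9m$. Since
$n\rho\ge\sigma^{-52}$, it follows that
$\ln\Gamma\le(b-1)\ln\frac{en}{b-1}\le2\sigma^9m\ln(n\rho)\le\sigma^8m$.

Put $z_j=nq^j$ and $w_j=z_0z_1\cdots z_{j-1}$, with $w_0=1$. For $B\subseteq V$ and $y\in[-1,1]^V$ let
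\[ U_B=\{u\in V:N[u]\cap B=\emptyset\},\qquad
\mu_y(B)=\frac1{z_{|B|}}\sum_{u\in U_B}y_u=\frac1n\sum_{u\in V}y_u\,g_B(N[u]). \]
Typicality, applied to $f=g_B$, gives
\begin{equation}\label{size}
(1-\varepsilon)z_{|B|}\le|U_B|\le(1+\varepsilon)z_{|B|}\qquad\text{for }|B|\le k .
\end{equation}
So $\mu_y(B)$ is essentially the average of $y$ over $U_B$. Adding one vertex at a time, we also see that
the number of ways to extend an independent $j$-set to an independent set of size $j+h\le k$ is at most
\begin{equation}\label{extend}
(1+\varepsilon)^h\,\frac{w_{j+h}}{h!\,w_j}.
\end{equation}
Finally, typicality and $|y_u|\le1$ yield, for sums over sets of size at most $k$,
\begin{equation}\label{transfer}
\left|\sum_B\beta_B\,\mu_y(B)\right|\le\E\left|\sum_B\beta_B\,g_B(\R)\right|+\varepsilon\sum_B|\beta_B| .
\end{equation}

\subsection{Spread sets}

Call a random set $J\subseteq V$ \emph{spread} if $\Prob[S\subseteq J]\le\sigma^{48|S|}$ for all
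$S\subseteq V$. The first lemma says that adding a spread set hardly changes $\mu_y$.

\begin{lemma}\label{sampling}
Fix $y\in[-1,1]^V$ and $K\subseteq V$. Let $J\subseteq V\setminus K$ be spread, and suppose that always
$|K|+|J|\le k$. Then
\[ \E\left[\max_{T\subseteq K,\ |T|\le b}\big|\mu_y((K\setminus T)\cup J)-\mu_y(K\setminus T)\big|\right]
\le\frac{\sigma^2\delta}4 . \]
\end{lemma}

\begin{proof}
For each value of $J$ choose a maximising set $T(J)$, and let $\theta(J)\in\{-1,1\}$ be the sign of the
corresponding difference. Take $\R$ independent of $J$, and write $\E_J$ for the average over $J$ alone.
By \eqref{transfer}, the left-hand side is at most $2\varepsilon+\E|f(\R)|$, where
\[ f=\E_J\left[\theta(J)\,g_{K\setminus T(J)}\cdot(g_J-1)\right]. \]
We split $\E|f(\R)|$ according to the size of $\R\cap K$.

If $|\R\cap K|\ge2$ and $g_{K\setminus T}(\R)\ne0$, then $|\R\cap T|\ge2$. For fixed $J$, the intersections of
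$\R$ with $K\setminus T(J)$, with $T(J)$ and with $J$ are independent, and $\E|g_J(\R)-1|\le2$. So this case
contributes at most $2\binom b2\rho^2\le\sigma^{11}\rho b=\sigma^3\delta$.

The event $|\R\cap K|\le1$ has probability $q^{|K|}(1+|K|\rho/q)\le q^{|K|}/\sigma$, by \eqref{par1}. Given
$\R\cap K$, we have $f(\R)=\E_J[\gamma(J)(g_J(\R)-1)]$ for fixed numbers $\gamma(J)$ with
$|\gamma(J)|\le q^{-|K|}$. For fixed sets $J,J'$, the covariance of $g_J(\R)$ and $g_{J'}(\R)$ is
$q^{-|J\cap J'|}-1\ge0$. Hence the conditional second moment of $f(\R)$ is at most
$q^{-2|K|}(\E[q^{-|J\cap J'|}]-1)$, where $J'$ is an independent copy of $J$. Since $J$ is spread,
\[ \E\left[q^{-|J\cap J'|}\right]=\E\left[\sum_{S\subseteq J'}(\rho/q)^{|S|}\one[S\subseteq J]\right]
\le\left(1+\sigma^{48}\rho/q\right)^k\le1+\sigma^{47}. \]
By the Cauchy--Schwarz inequality, this case contributes at most $\sigma^{22}\le\sigma^3\delta$.

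As $2\varepsilon\le2\sigma^3\delta$, the total is at most $4\sigma^3\delta\le\sigma^2\delta/4$.
\end{proof}

It follows that there are few sets in which every part raises $\mu_y$.

\begin{lemma}\label{counting}
Fix $y\in[-1,1]^V$, a set $B\subseteq V$ and an integer $a\ge0$ with $|B|+a\le k$. At most
$\Gamma\sigma^{-48a}$ sets $Q\subseteq V\setminus B$ of size $a$ satisfy
\begin{equation}\label{essential}
\mu_y(B\cup(Q\setminus T))\le\mu_y(B\cup Q)-\delta/2\quad\text{for all }T\subseteq Q\text{ with }|T|=b .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F$ be the family of these sets, and suppose that $|\mathcal F|>\Gamma\sigma^{-48a}$. Write
$\mathcal F_W$ for the members that contain $W$. Let $W$ be inclusion-maximal subject to
$|\mathcal F_W|\ge\sigma^{48|W|}|\mathcal F|$; the empty set satisfies this condition. Then $|W|\le a$ and
$\binom n{a-|W|}\ge|\mathcal F_W|>\Gamma$, so $a-|W|\ge b$.

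Choose $Q\in\mathcal F_W$ uniformly and put $J=Q\setminus W$. By the maximality of $W$, the set $J$ is spread.
So is the set $J^-$ obtained by deleting the first $b$ elements of $J$, in a fixed order on $V$. Apply Lemma
\ref{sampling} to both, with $K=B\cup W$ and $T=\emptyset$. This gives
\[ \E\big|\mu_y(K\cup J)-\mu_y(K\cup J^-)\big|\le\sigma^2\delta/2 . \]
But by \eqref{essential} the difference is always at least $\delta/2$, a contradiction.
\end{proof}

\subsection{From small cores to large cores}

An independent set $K$ with $|K|\le k$ is an \emph{$s$-core} of $y$ if
\[ \mu_y(K)\ge s\qquad\text{and}\qquad
\mu_y(K\setminus T)\le\mu_y(K)-\delta\ \text{ for all }T\subseteq K\text{ with }|T|=b. \]
Every independent set $B$ with $|B|\le k$ contains a $(\mu_y(B)-\sigma^7/2)$-core. Indeed, delete $b$-sets
that violate the second condition for as long as there are any. There are at most $k/b$ deletions, each
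lowers $\mu_y$ by less than $\delta$, and $\delta k/b\le\sigma^7/2$.

Let $Y=(Y_v)$ with $Y_v=X_v-\E[X_v]$, and define, for $0\le j\le k$,
\[ r_j(s)=\frac{j!}{w_j}\ \E\big[\text{number of $s$-cores of $Y$ of size }j\big]. \]
The probability we wish to bound is $r_0(\sigma)$. The next lemma is the only place where $G$-dependence
is used.

\begin{lemma}\label{step}
If $s\ge\sigma/2$ and $0\le j\le k-m$, then
\[ r_j(s)\le e^{-\sigma m/6}\sum_{a=0}^j\sum_{c=0}^m\binom mc\sigma^{4a}\,r_{j-a+c}(s-\sigma^7). \]
\end{lemma}

\begin{proof}
Consider the pairs $(K,J)$ of disjoint sets with $|K|=j$, $|J|=m$ and $K\cup J$ independent. Call such a pair
\emph{good} for $y$ if $\mu_y(K\cup J)\ge s-\delta/4$ and
\[ \mu_y((K\setminus T)\cup J)\le\mu_y(K\cup J)-\delta/2\quad\text{for all }T\subseteq K\text{ with }|T|=b. \]
Let $\Pi$ be the expected number of pairs that are good for $Y$. We estimate $\Pi$ from both sides.

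All the sets at which $\mu_y$ is evaluated in this definition contain $J$, so goodness depends only on
$(y_u)_{u\in U_J}$. For $v\in J$, the set $(U_J\cup J)\setminus\{v\}$ is disjoint from $N[v]$. By
$G$-dependence we may remove the factors below one at a time, and so
\begin{equation}\label{identity}
\Pi=\E\left[\sum_{(K,J)\text{ good for }Y}\ \prod_{v\in J}\left(1+\frac{Y_v}2\right)\right].
\end{equation}

\emph{The lower bound.} Fix $y$ and an $s$-core $K$ of $y$ of size $j$. Choose $v_1,\ldots,v_m$ at random as
follows: given $B_i=K\cup\{v_1,\ldots,v_i\}$, pick $v_{i+1}=v\in U_{B_i}$ with probability
$(1+y_v/2)/S_i$, where $S_i=\sum_{v\in U_{B_i}}(1+y_v/2)$. By \eqref{size} and \eqref{par2}, for
$0\le i\le m-1$ we have
\[ S_0\ge z_j\left(1-\varepsilon+\frac\sigma4\right),\qquad
|U_K\setminus U_{B_i}|\le z_j(2\varepsilon+i\rho)\le z_j(2\varepsilon+\sigma^2). \]
Therefore
\begin{equation}\label{gain}
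S_i\ge S_0-\tfrac32|U_K\setminus U_{B_i}|\ge z_j\left(1+\frac\sigma4-2\sigma^2\right)\ge e^{\sigma/5}z_{j+i}.
\end{equation}
In particular, each step picks any given vertex with conditional probability at most $3/(2z_k)$. The set
$J=\{v_1,\ldots,v_m\}$ thus satisfies $\Prob[S\subseteq J]\le(3m/(2z_k))^{|S|}$, and it is spread by
\eqref{hyp}. By Markov's inequality, the maximum in Lemma \ref{sampling} is at most $\delta/4$ with
probability at least $1-\sigma^2$. When this happens, $(K,J)$ is good, because $K$ is an $s$-core. Each set $J$
arises from $m!$ sequences, so \eqref{gain} gives
\[ 1-\sigma^2\le m!\,e^{-\sigma m/5}\,\frac{w_j}{w_{j+m}}\sum_{J:\,(K,J)\text{ good}}\ \prod_{v\in J}\left(1+\frac{y_v}2\right). \]
Sum over the $s$-cores $K$ of size $j$, put $y=Y$ and take expectations. By \eqref{identity},
\begin{equation}\label{below}
\frac{j!\,m!}{w_{j+m}}\,\Pi\ge(1-\sigma^2)\,e^{\sigma m/5}\,r_j(s).
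\end{equation}

\emph{The upper bound.} Fix $y$. If $(K,J)$ is good, then $K\cup J$ contains an $(s-\sigma^7)$-core $K'$. Let
$a=|K\setminus K'|$ and $c=|J\cap K'|$, so that $K'$ has size $j'=j-a+c$. Given $K'$, $a$ and $c$, the pair
$(K,J)$ is determined by three successive choices.
\begin{itemize}
\item The set $J\cap K'$, for which there are at most $\binom{j'}c$ possibilities.
\item The set $J\setminus K'$, which extends $K'$ to an independent set of size $j+m-a$. By \eqref{extend}
there are at most $(1+\varepsilon)^mw_{j+m-a}/((m-c)!\,w_{j'})$ possibilities.
\item The set $Q=K\setminus K'$. Since the pair is good, $Q$ satisfies \eqref{essential} with $B=K'\cup J$.
By Lemma \ref{counting} there are at most $\Gamma\sigma^{-48a}$ possibilities.
\end{itemize}
For $y=Y$, the expected number of candidates for $K'$ is $r_{j'}(s-\sigma^7)\,w_{j'}/j'!$. Multiplying out,
\[ \frac{j!\,m!}{w_{j+m}}\,\Pi\le(1+\varepsilon)^m\,\Gamma\sum_{a,c}\binom mc\frac{j!}{(j-a)!}\,
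\frac{w_{j+m-a}}{w_{j+m}}\,\sigma^{-48a}\,r_{j-a+c}(s-\sigma^7). \]
By \eqref{hyp} we have $\frac{j!}{(j-a)!}\frac{w_{j+m-a}}{w_{j+m}}\le(k/z_k)^a\le\sigma^{52a}$. The lemma now
follows from \eqref{below}, since $(1+\varepsilon)^m\Gamma/(1-\sigma^2)\le e^{3\sigma^2m}$ and
$\sigma/5-3\sigma^2\ge\sigma/6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $\Phi(s)=\max_{0\le j\le k}\sigma^{-2j}r_j(s)$. By \eqref{extend} we have $r_j(s)\le(1+\varepsilon)^j$, so
$\Phi(s)\le(2\sigma^{-2})^k$ for every $s$.

Let $s\ge\sigma/2$. If $j\le k-m$, then Lemma \ref{step} gives
\[ \sigma^{-2j}r_j(s)\le e^{-\sigma m/6}\,\frac{(1+\sigma^2)^m}{1-\sigma^2}\,\Phi(s-\sigma^7)
\le e^{-\sigma m/7}\,\Phi(s-\sigma^7). \]
If $j>k-m$, we apply Lemma \ref{counting} with $B=\emptyset$. It shows that no $y$ has more than
$\Gamma\sigma^{-48j}$ cores of size $j$, so
\[ \sigma^{-2j}r_j(s)\le\Gamma\prod_{i=0}^{j-1}\frac{k\sigma^{-50}}{z_i}
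\le\Gamma\prod_{i=0}^{j-1}\sigma^2q^{k-i}\le\Gamma\,\sigma^{2j}\,q^{\binom{k+1}2-\binom m2}\le q^{k^2/2}. \]
The last step uses $\Gamma\le e^{\sigma m}$, $q^{-\binom m2}\le e^{\sigma^2m/(2q)}\le e^{\sigma m}$ and
$j\ge(1-\sigma^2)k\ge m/2$, all of which follow from \eqref{par1} and \eqref{par2}. We have shown that
\[ \Phi(s)\le\max\left\{q^{k^2/2},\ e^{-\sigma m/7}\,\Phi(s-\sigma^7)\right\}\qquad\text{for }s\ge\sigma/2 . \]
Starting from $s=\sigma$, we may apply this $\lceil\sigma^{-6}/2\rceil$ times. Since
$m\ge\sigma^2/\rho\ge2\sigma^3k$, we obtain
\[ r_0(\sigma)\le\Phi(\sigma)\le\max\left\{q^{k^2/2},\ e^{-k/(7\sigma^2)}(2\sigma^{-2})^k\right\}. \]
The first entry is the larger one, because
$\frac1{7\sigma^2}-\ln(2\sigma^{-2})\ge\frac1{4\sigma}\ge\frac{\lambda k}2$.
\end{proof}

\section{Random graphs - Proofs of Theorems \ref{main} and \ref{precise}}\label{secrandom}

To show that random graphs are typical we use two classical facts about empirical processes.

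\begin{lemma}\label{classical}
(a) Let $\xi_1,\ldots,\xi_M$ be independent random elements of a finite set, and let $\mathcal C$ be a bounded
class of real functions on that set. Let $\theta_1,\ldots,\theta_M$ be independent uniform signs, independent
of the $\xi_i$. Then
\[ \E\sup_{f\in\mathcal C}\left|\sum_i\big(|f(\xi_i)|-\E|f(\xi_i)|\big)\right|
\le4\,\E\sup_{f\in\mathcal C}\left|\sum_i\theta_if(\xi_i)\right| . \]
(b) Suppose that each of $S_1,\ldots,S_M$ has variance at most $\nu$ and is a sum of independent centred
variables of absolute value at most $\kappa$. Then
$\E\max_i|S_i|\le\sqrt{2\nu\ln(2M)}+\kappa\ln(2M)$.
\end{lemma}

\begin{proof}
Part (a) is symmetrisation followed by the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}. Part
(b) is the maximal form of Bernstein's inequality \cite[Corollary 2.6 and Theorem 2.10]{BLM}.
\end{proof}

\begin{lemma}\label{typical}
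Suppose that $0<\sigma\le10^{-3}$, that \eqref{hyp} holds and that $nq^k\ge\sigma^{-80}k$. Then
$G\in\mathcal G(n,\rho)$ is $(\rho,k,\sigma^{22})$-typical with probability at least $1-4\sigma$.
\end{lemma}

\begin{proof}
The neighbourhoods of $G$ are not independent, so we first modify them slightly. Split $V$ into
$r=\lceil\sigma^{-24}\rceil$ parts $V_1,\ldots,V_r$, each of size at most $2n/r$. For $u\in V_a$, let $R_u$ be
the union of $N[u]\setminus V_a$ and a fresh random subset of $V_a$ that contains each vertex independently
with probability $\rho$. For each $a$, the sets $(R_u)_{u\in V_a}$ are independent copies of $\R$.

Let $\mathcal B$ be the family of sets of size at most $k$, and let $\mathcal C$ be the convex hull of the
functions $\pm g_B$, $B\in\mathcal B$. Put
\[ \Delta_1=\sup_{f\in\mathcal C}\left|\frac1n\sum_u|f(R_u)|-\E|f(\R)|\right|,\qquad
\Delta_2=\max_{B\in\mathcal B}\frac1n\sum_u\big|g_B(N[u])-g_B(R_u)\big| . \]
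The graph is typical whenever $\Delta_1+\Delta_2\le\sigma^{22}$. By Markov's inequality it is enough to prove
$\E[\Delta_1+\Delta_2]\le4\sigma^{23}$. Since $|\mathcal B|\le(en/k)^k$, the estimate \eqref{par1} gives
$\ln(2|\mathcal B|)\le k/\sigma$, and so
\[ \tau:=\frac{\ln(2|\mathcal B|)}{nq^k}\le\sigma^{79}. \]

Apply Lemma \ref{classical}(a) within each part. The absolute value of a linear functional is maximised over
$\mathcal C$ at some $g_B$. Moreover $0\le g_B\le q^{-k}$ and $\E[g_B(\R)^2]\le q^{-k}$. Lemma
\ref{classical}(b) and the inequality $\sum_a\sqrt{|V_a|}\le\sqrt{rn}$ now give
\[ \E[\Delta_1]\le\frac4n\sum_{a=1}^r\E\max_{B\in\mathcal B}\left|\sum_{u\in V_a}\theta_u\,g_B(R_u)\right|
\le4\sqrt{2r\tau}+4r\tau\le\sigma^{23}. \]

Next fix $B\in\mathcal B$ and let $\zeta_u=|g_B(N[u])-g_B(R_u)|\in[0,q^{-k}]$. The vertices $u\in B$
contribute at most $k/(nq^k)\le\sigma^{80}$ to $\frac1n\sum_u\zeta_u$. For $u\notin B$, the variable $\zeta_u$
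depends only on the edges between $u$ and $B$ and on the fresh set chosen for $u$. These variables are
therefore independent. For $u\in V_a\setminus B$ we have
\[ \E[\zeta_u]=2\left(1-q^{|B\cap V_a|}\right)\le2\rho|B\cap V_a| . \]
Hence $\sum_{u\notin B}\zeta_u$ has mean at most $4\rho kn/r\le2\sigma^{23}n$, and variance at most $nq^{-k}$.
By Lemma \ref{classical}(b),
\[ \E[\Delta_2]\le\sigma^{80}+2\sigma^{23}+\sqrt{2\tau}+\tau\le3\sigma^{23}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{precise}]
Write $L=\ln d$. We have $\ln L\le\ell\le L/200+\ln L$, and both $\lambda$ and $1/q$ are bounded. All
inequalities below are for large $n$.

For the upper bound take
\[ \sigma=\frac{qt}{2L},\qquad k=\left\lfloor\frac{L-90\ell}\lambda\right\rfloor . \]
Then $\sigma\le t$, $\sigma L\le q/2$, $\sigma\to0$ and $\ln(1/\sigma)=\ell+O(1)$. Also
$\rho k\ge q\lambda k\to\infty$, and
\[ \frac{nq^k}k\ge\frac{n\lambda}d\cdot\frac{e^{90\ell}}L\ge e^{89\ell}\ge\sigma^{-80}. \]
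By Lemma \ref{typical}, Theorem \ref{upper} applies to $G$ whp. It bounds the tail of every $G$-dependent
$[0,1]$-valued family by $\exp(-(\lambda k)^2/(2\lambda))$, and $\lambda k\ge L-100\ell\ge0$.

For the lower bound we estimate $\mathcal I_G(t/p)$. The expected number of independent $j$-sets is at most
$(en/j)^jq^{\binom j2}$. So, reading the term $j=0$ as $1$,
\[ \E[\mathcal I_G(t/p)]\le2\max_{j\ge0}\left(\frac{2ent}{pj}\right)^jq^{\binom j2}. \]
Put $x=\lambda j$, $C_0=2e/(p(1-\rho_0)^{3/2})$ and $L_1=L-\ell+\ln C_0$. Since $n\lambda\le d/q$, the logarithm
of the $j$-th term is at most
\[ \frac1\lambda\left(x\ln\frac{C_0dt}x-\frac{x^2}2\right)
=\frac1\lambda\left(xL_1-\frac{x^2}2+x\ln\frac Lx\right)\le\frac{L_1^2+2L}{2\lambda}. \]
By Markov's inequality, whp $\mathcal I_G(t/p)$ is at most $L$ times its expectation. As
$2\lambda\ln(2L)\le L\le2L_1$, we conclude that whp
\begin{equation}\label{poly}
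\ln\mathcal I_G(t/p)\le\frac{L_1^2+3L}{2\lambda}\le\frac{(L_1+3)^2}{2\lambda}.
\end{equation}
Proposition \ref{lower} completes the proof, with $C=\ln C_0+3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take first $p=t=\frac12$. Then \eqref{poly} bounds $i(G)$ from above, while Proposition \ref{lower} and Theorem
\ref{precise} bound it from below, since $i(G)\ge1/H(G,\frac12,\frac12)$. This recovers the known estimate
\begin{equation}\label{count}
\ln i(G)=(1+o(1))\frac{\ln^2d}{2\lambda}\qquad\text{whp.}
\end{equation}
Now let $p$ be arbitrary. If $t=d^{-o(1)}$, then $\ell=o(\ln d)$ and the first statement follows from Theorem
\ref{precise}. For the second, note that $H(G,p,t)\ge H(G,p,d^{-a})$, and apply Theorem \ref{precise} with
$\ell=(a+o(1))\ln d$.
\end{proof}

\section{Some applications}\label{secapp}

In this section $G\in\mathcal G(n,\rho)$, where $\rho$ is bounded away from $1$ and $d\to\infty$. We begin by
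returning to the products $Z_A$ of Pelekis and Ramon, and give the correct form of \eqref{ZA} for such graphs.

\begin{prop}
Fix $p\in(0,1)$. Whp the supremum of $\E[Z_A]$, over all $A\subseteq V$ and all $G$-dependent families of
$[0,1]$-valued variables of mean $p$, equals $i(G)^{-1+o(1)}$.
\end{prop}

\begin{proof}
Let $\omega_v$ be independent uniform variables on $[0,1]$, independent of $(X_v)$. Put
$X'_v=\one[\omega_v\le X_v]$ for $v\in A$, and $X'_v=\one[\omega_v>X_v]$ for $v\notin A$. These variables are
$G$-dependent, their means are at most $\max\{p,1-p\}$, and $\E[Z_A]=\Prob[\sum_vX'_v=n]$. The upper bound
follows from \eqref{count} and the last statement of Theorem \ref{precise}, with $t=\min\{p,1-p\}$. For the
lower bound take $A=V$ and use Theorem \ref{main} with $t=1-p$.
\end{proof}

For independent samples, the accuracy with which many means can be estimated at once decreases gradually with
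their number. On a random dependency graph the worst-case accuracy of the sample means is lost abruptly, at
about $i(G)$ means.

\begin{prop}
Fix $\eta\in(0,1)$. Whp $G$ has the following two properties.

(a) Let $(\xi_v)$ be $G$-dependent random elements of a measurable space, and let $f_1,\ldots,f_M$ be measurable
$[0,1]$-valued functions on it, where $M\le i(G)^{1-\eta}$. Then, with probability at least
$1-2\,i(G)^{-\eta/2}$,
\[ \max_{j\le M}\left|\frac1n\sum_v\big(f_j(\xi_v)-\E[f_j(\xi_v)]\big)\right|\le d^{-\eta/400}. \]

(b) If $M\ge i(G)^{1+\eta}$, there are $G$-dependent random vectors $\xi_v$, each uniform on $\{0,1\}^M$, such
that with probability at least $1-\exp(-i(G)^\eta)$ some coordinate equals $1$ in every $\xi_v$.
\end{prop}

\begin{proof}
For (a), apply the last statement of Theorem \ref{precise}, with $t=d^{-\eta/400}$, to the families
$(f_j(\xi_v))_v$ and $(1-f_j(\xi_v))_v$. By \eqref{count}, each of these $2M$ tails is at most
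\[ i(G)^{-(1-\eta/4)^2+o(1)}\le i(G)^{-1+\eta/2}, \]
and a union bound gives the claim. For (b), let the $M$ coordinates be independent copies of the family in
Proposition \ref{lower}, with $p=t=\frac12$. The resulting vectors are $G$-dependent, and each coordinate is
identically $1$ with probability at least $1/i(G)$, independently of the others.
\end{proof}

\end{document}
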